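# Uniform Global Rates for Simple First-Order Methods on the Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck and Vaisbourd showed that a first-order conic method, run once from the origin and once from a random point, solves the trust region subproblem in the limit with probability 1. We make this theorem quantitative under a step-size condition and a sufficient decrease condition. Both conditions hold for the projected and conditional gradient methods with all four step-size rules of their paper. With high probability, the better of the two $k$-th iterates is within $(L+\lambda^*)(\frac12\ln n+O(\ln 2k))/k$ of the global optimal value, where $n$ is the dimension, $L$ is a step-size constant and $\lambda^*$ is the optimal multiplier. The bound involves no spectral gap and no distance to the "hard case". For projected gradient with a small enough constant step-size we obtain the rate $O(\ln n/k)$, and we show that one start suffices for the rate $O(\ln(nk)/k)$ if $k$ is fixed in advance. Finally, we prove that the constant $\frac12$ cannot be lowered. For $k\ge\ln n$, no conic method with polynomially many starting points, chosen independently of the matrix, beats the order $\ln n/k$.

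## 1 Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^n$, the *trust region subproblem* asks for

$$q^*:=\min\{q(x):x\in B\},\qquad q(x):=x^TAx-2b^Tx,\qquad B:=\{x:\|x\|\le1\}.\tag{TRS}$$

The objective need not be convex. One speaks of the "hard case" if $b$ is orthogonal to the eigenspace of the smallest eigenvalue of $A$, and of the "easy case" otherwise.

Beck and Vaisbourd [3] introduced the class of *first-order conic methods* (FOCMs), which contains the projected gradient (PG) and conditional gradient (CG) methods. They proved that an FOCM converges to an optimal solution from the origin in the easy case, and from almost every point in the hard case (with $b\ne0$). The better of two such runs is therefore optimal in the limit. Their theorem gives no iteration bound. The difficulty lies in nearly hard instances: the run from the origin can be arbitrarily slow, while the random run can be attracted to a local nonglobal minimizer.

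Jiang and Li [7] later established local linear and sublinear rates for PG. These rates have instance-dependent constants and apply only after an unspecified number of iterations. Song, Xia and Zheng [10] obtained almost sure convergence from a single start by applying PG to a reformulation in $\mathbb R^{2n}$, again with local rates. Mor, Shustin and Avron [9] carried the initialization argument over to Riemannian methods. Carmon and Duchi [4] proved a global $\tilde O(1/\varepsilon)$ bound for gradient descent on the cubic-regularized problem, perturbing $b$ to handle the hard case. Their gradient descent result for (TRS) is asymptotic. In the homogeneous case, the power method from a random start has worst-case error of order $\ln n/k$, as shown by Kuczyński and Woźniakowski [8].

Methods built on eigenvector computations or Krylov subspaces need only $\tilde O(1/\sqrt\varepsilon)$ matrix-vector products [4, 5, 6]. They are not FOCMs, and we do not claim to outperform them.

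Our aim is to determine how fast the methods of [3] approach the global optimal value. Let $\lambda^*\le\|A\|_2+\|b\|$ be the optimal multiplier. We prove the following.

- **The double-start scheme (Theorem 4.7).** Consider an FOCM that is *$(L,\kappa)$-regular*, as all four variants of PG and CG in [3] are. For every instance, with probability at least $1-\delta$, the better of the two $k$-th iterates has error at most
$$\frac{L+\lambda^*}{k}\Big(\frac12\ln n+3\ln\frac1\delta+\frac{52}{\kappa^2}\ln(8k)\Big)\qquad\text{for all }k\ge1.$$
- **PG with a constant step-size at most $1/(2\|A\|_2)$ (Theorems 5.2 and 5.3).** The term $\ln k$ can be removed at the price of a larger constant. If $k$ is prescribed, one small random start gives error $O(\ln(nk/\delta)/k)$, with no lifting and no perturbation of the data.
- **A lower bound (Theorem 6.1).** For $k\ge\ln n$, the order $\ln n/k$ is optimal among all FOCMs with polynomially many starting points chosen independently of $A$. The leading term $(L+\lambda^*)\ln n/(2k)$ is exact for constant-step PG when $\ln n\ll k=n^{o(1)}$.

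To our knowledge, these are the first global rates for these methods that hold uniformly over easy, hard and nearly hard instances. We borrow from [3] the invariance of signs along negative eigenvalues and the product formula for the eigencomponents. Bounding the running time through the growth of the lowest eigencomponent is an idea used in [4, 8]. The main new ingredient is Lemma 4.4, which charges every shortfall of this growth to a relative decrease of the error.

Section 2 collects preliminary facts, and Section 3 proves the error bounds on which the analysis rests. Section 4 defines regular methods and proves the main theorem. Section 5 treats PG with a constant step-size, and Section 6 gives the lower bound.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|A\|_2$ for the spectral norm and $P_B$ for the projection onto $B$. We set $f(x):=q(x)-q^*$, $s(x):=1-\|x\|^2$ and $\ln_+t:=\max\{0,\ln t\}$. Along a sequence $\{x^k\}$ we write $f_k:=f(x^k)$.

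## 2 Mathematical Preliminaries

### 2.1 Optimality Conditions

**Theorem 2.1** ([11, Lemmas 2.4 and 2.8])**.** *A point $x^*\in B$ solves (TRS) if and only if there is $\lambda^*\ge0$ such that $(A+\lambda^*I)x^*=b$, $\lambda^*s(x^*)=0$ and $A+\lambda^*I\succeq0$.*

We fix such a pair $(x^*,\lambda^*)$. Expanding the quadratic $q-\lambda^*s$ around $x^*$ gives

$$f(x)=(x-x^*)^T(A+\lambda^*I)(x-x^*)+\lambda^*s(x).\tag{2.1}$$

For $x\in B$ we define $z(x)\ge0$ by

$$z(x)^2:=\|x-x^*\|^2+s(x)=1+\|x^*\|^2-2x^Tx^*\le4.\tag{2.2}$$

### 2.2 Spectral Coordinates

The methods and distributions in Sections 2–5 are invariant under orthogonal changes of variables. For their analysis we may therefore assume that $A=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\le\dots\le d_n$. We put

$$h_i:=d_i+\lambda^*\ge0,\qquad I_-:=\{i:d_i<0\}.$$

Then $b_i=h_ix_i^*$ for every $i$.

### 2.3 A Random Feasible Point

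For $\xi\in B$ let $M(\xi):=\max_{p\le n}\big|\sum_{i\le p}\xi_ix_i^*\big|$.

**Lemma 2.2.** *If $\xi$ is uniformly distributed on $B$, then for all $c\in\mathbb R$ and $t>0$,*

$$\mathbb P(|\xi_1-c|\le t)\le2t\sqrt n,\qquad \mathbb P(M(\xi)\ge t)\le\frac1{nt^2}.$$

*Proof.* The maximum of the density of $\xi_1$ is $\Gamma(\frac n2+1)/(\sqrt\pi\,\Gamma(\frac{n+1}2))$. By log-convexity of $\Gamma$, this is at most $\sqrt{(n+1)/(2\pi)}\le\sqrt n$.

The distribution of $\xi$ is invariant under a sign change of any coordinate, so the partial sums defining $M$ form a martingale. Its last term has second moment at most $1/n$, and the Kolmogorov–Doob maximal inequality gives the second claim. □

## 3 Error Bounds

For $x\in B$ and $\lambda\ge0$, define

$$R(x,\lambda)^2:=\|(A+\lambda I)x-b\|^2+\lambda^2s(x).$$

This residual vanishes exactly when $x$ is a stationary point with multiplier $\lambda$. In this section we fix $(x,\lambda)$, omit the arguments of $f,s,z,R$, and write

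$$\nu:=\lambda^*-\lambda,\qquad e:=x-x^*,\qquad r:=(A+\lambda I)x-b=(A+\lambda^*I)e-\nu x.$$

**Lemma 3.1.** *It holds that $f\le Rz+\frac12\nu z^2$. In particular, if $\nu\le0$, then $f\le2R$ and $2|\nu|f\le R^2$.*

*Proof.* We have $2x^Te=\|e\|^2-s+s(x^*)$. Hence (2.1) yields

$$f=r^Te+\nu x^Te+\lambda^*s=r^Te+\lambda s+\tfrac12\nu z^2+\tfrac12\nu s(x^*).$$

Here $\nu s(x^*)=-\lambda s(x^*)\le0$, and $r^Te+\lambda s\le Rz$ by the Cauchy–Schwarz inequality. This proves the first claim. If $\nu\le0$, then $f\le Rz\le2R$ and $2|\nu|f\le2|\nu|zR-\nu^2z^2\le R^2$. □

When $\nu>0$, a small residual no longer implies a small error. The next theorem controls the error through the coordinates in $I_-$. Part (b) is a quantitative counterpart of the sign condition in [3].

**Theorem 3.2 (error bounds for a small multiplier).** *Suppose that $\nu>0$.*

*(a) With $D(x):=1-\sum_{i\in I_-}x_ix_i^*\in[0,2]$, we have $f\le D(x)\nu+3R$.*

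*(b) If $x_ix_i^*\ge\frac13(x_i^*)^2$ for all $i\in I_-$, then $f\le8R$.*

*Proof.* Since $\lambda^*\ge\nu>0$, we have $\|x^*\|=1$. Lemma 3.1 and (2.2) then give

$$f\le2R+\nu(1-x^Tx^*)=2R-\nu e^Tx^*.\tag{3.1}$$

Let $J:=\{i:e_ix_i^*<0\}$. For $i\in J$, the ratio $y_i:=x_i/x_i^*$ is less than 1, and

$$-r_i/x_i^*=h_i(1-y_i)+\nu y_i.\tag{3.2}$$

If $i\in J\setminus I_-$, then $h_i\ge\lambda^*\ge\nu$, so (3.2) implies $\nu|x_i^*|\le|r_i|$.

(a) Every index with $x_ix_i^*<0$ belongs to $J$. Therefore
$$-\nu\sum_{i\notin I_-}x_ix_i^*\le\sum_i|x_i||r_i|\le R,$$
and the claim follows from (3.1).

(b) For $i\in J\cap I_-$ we have $y_i\ge\frac13$, so the right-hand side of (3.2) is at least $\nu/3$. Thus $\nu|x_i^*|\le3|r_i|$ for all $i\in J$. It follows that $-\nu e^Tx^*\le3\|r\|\|e\|\le6R$, and (3.1) completes the proof. □

## 4 Regular First-Order Conic Methods

### 4.1 Definition and Examples

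An FOCM in the sense of [3] generates a sequence in $B$ by

$$x^{k+1}=\theta_kx^k+\tau_k(b-Ax^k),\qquad \theta_k\in[0,1],\quad\tau_k\ge0,\quad(\theta_k,\tau_k)\ne(0,0).\tag{4.1}$$

The values $q(x^k)$ must be nonincreasing, and all limit points must be stationary. Such a method may stand still for any finite number of iterations, so a rate requires a quantitative form of these conditions.

**Definition 4.1 (regular method).** Let $L>0$ satisfy $2L\ge d_n$, and let $\kappa\in(0,1]$. Consider a method whose iterates lie in $B$ and whose steps can be written as (4.1) with $\tau_k>0$. Put $\lambda_k:=(1-\theta_k)/\tau_k$ and $R_k:=R(x^k,\lambda_k)$. The method is *$(L,\kappa)$-regular* if for every $k$:

(R1) $\theta_k\le L\tau_k$, or equivalently $1/\tau_k\le L+\lambda_k$.

(R2) $f_k-f_{k+1}\ge\frac\kappa2\tau_kR_k^2$. Moreover, $f_k-f_{k+1}\ge\frac12\tau_kR_k^2$ whenever $\theta_k<\kappa$.

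Every regular method is an FOCM. Indeed, (R1) and (R2) give $R_k^2/(L+\lambda_k)\to0$. Since $R_k\ge\lambda_k-\|b-Ax^k\|$, the sequence $\{\lambda_k\}$ is bounded. Hence $R_k\to0$, and all limit points are stationary.

#### 4.1.1 Projected Gradient

The PG step is $x^{k+1}=P_B(x^k-t_k\nabla q(x^k))$. Backtracking with parameters $\hat L>0$, $\gamma\in(0,1)$ and $\eta>1$ takes for $1/t_k$ the first of $\hat L,\eta\hat L,\eta^2\hat L,\dots$ for which $f_k-f_{k+1}\ge\gamma\|x^{k+1}-x^k\|^2/t_k$.

**Theorem 4.2.** *PG is $(L,\kappa)$-regular in each of the following settings.*

*(a) $t_k\equiv1/(2L)$ with $L>0$ and $L\ge d_n$. Here $\kappa=1$.*

*(b) $t_k\equiv1/(2L)$ with $2L>\|A\|_2$. Here $\kappa$ depends only on $\|A\|_2/L$.*

*(c) Backtracking. Here $2L=\max\{\hat L,\eta\|A\|_2/(1-\gamma)\}$, and $\kappa$ depends only on $\gamma$ and $\|A\|_2/\hat L$.*

*Proof.* Put $\sigma:=1/(2t_k)$, $g:=b-Ax^k$, $\rho:=\max\{\sigma,\|\sigma x^k+g\|\}$ and $\Delta:=x^{k+1}-x^k$. Then $x^{k+1}=(\sigma x^k+g)/\rho$, so

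$$\theta_k=\sigma/\rho,\qquad\tau_k=1/\rho,\qquad\lambda_k=\rho-\sigma,\qquad\lambda_ks(x^{k+1})=0,\qquad g=\lambda_kx^k+\rho\Delta.$$

Using $2\Delta^Tx^k=s(x^k)-s(x^{k+1})-\|\Delta\|^2$, we obtain

$$f_k-f_{k+1}=2g^T\Delta-\Delta^TA\Delta=\lambda_ks(x^k)+(\rho+\sigma)\|\Delta\|^2-\Delta^TA\Delta.$$

Also $\tau_kR_k^2=\rho\|\Delta\|^2+(1-\theta_k)\lambda_ks(x^k)$. Therefore

$$f_k-f_{k+1}\ge\tau_kR_k^2+(\sigma-d_n)\|\Delta\|^2\ge(2\sigma-\|A\|_2)\|\Delta\|^2.\tag{4.2}$$

Condition (R1) says that $\sigma\le L$, so (a) follows from (4.2). The same inequality shows that backtracking accepts a trial value as soon as $2(1-\gamma)\sigma\ge\|A\|_2$. Hence (R1) holds in all three settings.

In (b) and (c) we have $\sigma\ge\sigma_0$ and $f_k-f_{k+1}\ge c\|\Delta\|^2$, where $(\sigma_0,c)$ equals $(L,2L-\|A\|_2)$ and $(\hat L/2,\gamma\hat L)$, respectively. Let

$$\kappa:=\min\Big\{\frac c{c+\|A\|_2},\ \frac{\sigma_0}{\sigma_0+2\|A\|_2}\Big\}.$$

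By (4.2),
$$\tau_kR_k^2\le f_k-f_{k+1}+\|A\|_2\|\Delta\|^2\le(f_k-f_{k+1})/\kappa,$$
which gives the first part of (R2). If $\theta_k<\kappa$, then $\rho>2\|A\|_2$, so $\|A\|_2\|\Delta\|^2\le\frac12\tau_kR_k^2$. This gives the second part. □

#### 4.1.2 Conditional Gradient

Let $g:=b-Ax^k$. If $g=0$, CG stays at $x^k$. Otherwise it sets $p:=g/\|g\|$ and $x^{k+1}=x^k+t_k(p-x^k)$. With $S:=2(\|g\|-g^Tx^k)$, the adaptive rule is

$$t_k=\min\Big\{1,\frac S{2\|A\|_2\|p-x^k\|^2}\Big\}.$$

Exact line search minimizes $q$ over $t_k\in[0,1]$.

**Theorem 4.3.** *CG with the adaptive rule (and $A\neq0$) is $(2\|A\|_2,1)$-regular. CG with exact line search is $(L,1)$-regular for every $L>0$ with $L\ge2d_n$.*

*Proof.* If $S=0$, then $g=0$ or $x^k=p$, so $x^{k+1}=x^k$. This step has the form (4.1) with $\tau_k=1/(L+\|g\|)$ and $\theta_k=L\tau_k$, and then $R_k=0$.

Suppose that $S>0$, and put $v:=p-x^k$. Then $S=\|g\|(\|v\|^2+s(x^k))$ and

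$$q(x^k)-q(x^k+tv)=tS-t^2v^TAv.$$

Both rules choose $t_k=\min\{1,S/(2c)\}$, where $c=\|A\|_2\|v\|^2$ or $c=\max\{0,v^TAv\}$, and $S/0:=\infty$. In either case $v^TAv\le c\le\frac L2\|v\|^2$.

We have $\theta_k=1-t_k$, $\tau_k=t_k/\|g\|$, $\lambda_k=\|g\|$ and $R_k^2=\|g\|S$. Thus $f_k-f_{k+1}\ge\frac12t_kS=\frac12\tau_kR_k^2$, which is (R2). If $t_k=1$, then $\theta_k=0$. Otherwise $\tau_k\ge\|v\|^2/(2c)\ge1/L$. In both cases (R1) holds. □

### 4.2 Progress in a Single Step

In Subsections 4.2–4.4 we fix a sequence generated by an $(L,\kappa)$-regular method and an integer $k\ge1$. We set

$$\Lambda:=L+\lambda^*,\qquad K:=32/\kappa^2,\qquad\nu_j:=\lambda^*-\lambda_j,\qquad\alpha_j:=\theta_j+\tau_j\lambda^*=1+\tau_j\nu_j.$$

By (R1),

$$1/\tau_j+\nu_j\le\Lambda,\qquad\tau_j\lambda^*\le\alpha_j\le\tau_j\Lambda.\tag{4.3}$$

In coordinates, (4.1) reads

$$x_i^{j+1}=(\alpha_j-\tau_jh_i)x_i^j+\tau_jh_ix_i^*,\tag{4.4}$$

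and $\alpha_j-\tau_jh_i=\theta_j-\tau_jd_i>0$ for $i\in I_-$.

Theorems 4.5 and 4.6 below are trivial when $f_k\le\Lambda/k$. We therefore assume that $\varepsilon:=f_k-\Lambda/k>0$ and define

$$\ell_j:=\ln\frac{f_j-\varepsilon}{f_{j+1}-\varepsilon}\ge0,\qquad0\le j<k.$$

Since $h_n\le2\Lambda$, relations (2.1) and (2.2) give $f\le8\Lambda$ on $B$. Hence $\sum_{j<k}\ell_j\le\ln(8k)$. By summation, any numbers $Z_0,\dots,Z_{k-1}$ satisfy the implication

$$\frac\varepsilon\Lambda\le Z_j+K\ell_j\ \text{ for all }j<k\quad\Longrightarrow\quad f_k\le\frac\Lambda k\Big(1+\sum_{j<k}Z_j+K\ln(8k)\Big).\tag{4.5}$$

**Lemma 4.4.** *Let $0\le j<k$.*

*(a) If $\nu_j\le0$, then $0<\alpha_j\le1$ and $\varepsilon/\Lambda\le2\ln\alpha_j+K\ell_j$.*

*(b) If $\nu_j>0$, then $\nu_j/\Lambda\le\min\{1,\ln\alpha_j\}$. If in addition $f_j\le D\nu_j+8R_j$ for some $D\ge0$, then $\varepsilon/\Lambda\le D\nu_j/\Lambda+K\ell_j$.*

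*Proof.* We drop the index $j$ and write $f^+:=f_{j+1}$. The inequality $\ln t\ge1-1/t$ and (R2) give

$$\ell\ge\frac{f-f^+}{f-\varepsilon}\ge\frac{\kappa\tau R^2}{2(f-\varepsilon)}\ge\frac{\kappa\tau R^2}{2f}.\tag{4.6}$$

(a) Lemma 3.1, the bound $f\le8\Lambda$ and (4.3) yield

$$\frac{R^2}f\ge\max\Big\{\frac f4,2|\nu|\Big\}\ge\frac f{8\Lambda}(\Lambda+|\nu|)\ge\frac\varepsilon{8\Lambda\tau}.$$

By (4.6), it follows that $\varepsilon/\Lambda\le16\ell/\kappa$.

Lemma 3.1 also gives $0\le1-\alpha=\tau|\nu|\le\tau R^2/(2f)$. There are two cases.

- If $\theta<\kappa$, then (R2) implies $1-\alpha\le(f-f^+)/f$. Hence $\alpha\ge f^+/f\ge e^{-\ell}$.
- If $\theta\ge\kappa$, then $\alpha\ge\kappa$, and (4.6) gives $-\ln\alpha\le(1-\alpha)/\alpha\le\ell/\kappa^2$.

In both cases $\alpha>0$ and $\ln\alpha\ge-\ell/\kappa^2$. Therefore $\varepsilon/\Lambda\le2\ln\alpha+18\ell/\kappa^2$.

(b) Clearly $\nu\le\lambda^*\le\Lambda$. By (4.3), we have $\tau\ge1/\Lambda$ and

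$$\ln\alpha\ge1-\frac1\alpha=\frac\nu{1/\tau+\nu}\ge\frac\nu\Lambda.$$

Since $8R\le(f-\varepsilon)+16R^2/(f-\varepsilon)$, the additional assumption implies $\varepsilon\le D\nu+16R^2/(f-\varepsilon)$. We divide by $\Lambda$ and use $1/\Lambda\le\tau$ and (4.6). This gives $\varepsilon/\Lambda\le D\nu/\Lambda+32\ell/\kappa$. □

### 4.3 The Run from the Origin

The distinction between the easy and hard cases will be replaced by a distinction according to the size of $h_1=d_1+\lambda^*$.

**Theorem 4.5 (rate from the origin).** *Let $x^0=0$. Then*

$$f_k\le\frac\Lambda k\big(1+Z+K\ln(8k)\big)$$

*in each of the following situations:*

*(i) $d_1\ge0$ and $Z=0$;*

*(ii) $\lambda^*\le\Lambda/k$ and $Z=1$;*

*(iii) $d_1<0$, $h_1>0$ and $Z=\ln(3\Lambda/h_1)$.*

*Proof.* In each situation we apply (4.5).

(i) The set $I_-$ is empty, so Theorem 3.2(b) applies whenever $\nu_j>0$. Lemma 4.4 with $D=0$ shows that we may take $Z_j=0$.

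(ii) By (4.4) and induction, $x_i^jx_i^*\ge0$ for all $i\in I_-$ and all $j$. Thus $D(x^j)\le1$. Theorem 3.2(a) and Lemma 4.4(b) then give, with no assumption on $\lambda^*$,

$$\varepsilon/\Lambda\le\nu_j/\Lambda+K\ell_j\qquad\text{whenever }\nu_j>0.\tag{4.7}$$

Together with Lemma 4.4(a), this allows $Z_j=\lambda^*/\Lambda\le1/k$.

(iii) Define $m_0:=h_1/(3\Lambda)<\frac13$ and $m_{j+1}:=\min\{1,\alpha_jm_j\}$. We claim that

$$x_i^jx_i^*\ge m_j(x_i^*)^2\qquad(i\in I_-,\ 1\le j\le k).\tag{4.8}$$

For $j=1$ this holds because $x_i^1=\tau_0h_ix_i^*$ and $\tau_0h_i\ge\alpha_0h_1/\Lambda\ge m_1$. If it holds for $j$, then (4.4) and $m_j\le1$ give

$$x_i^{j+1}x_i^*\ge\big(\alpha_jm_j+\tau_jh_i(1-m_j)\big)(x_i^*)^2\ge m_{j+1}(x_i^*)^2.$$

This proves (4.8). We now check that $Z_j:=\ln(m_{j+1}/m_j)$ is admissible in (4.5).

- If $\nu_j\le0$, then $Z_j=\ln\alpha_j\ge2\ln\alpha_j$, and Lemma 4.4(a) applies.
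- If $\nu_j>0$ and $m_j<\frac13$, then $Z_j\ge\min\{\ln3,\ln\alpha_j\}\ge\nu_j/\Lambda$, and (4.7) applies.
- If $\nu_j>0$ and $m_j\ge\frac13$, then $j\ge1$ and $Z_j\ge0$. By (4.8) and Theorem 3.2(b), Lemma 4.4(b) applies with $D=0$.

Finally, $\sum_{j<k}Z_j=\ln(m_k/m_0)\le\ln(3\Lambda/h_1)$. □

### 4.4 The Run from a Random Point

It remains to treat instances with a very small $h_1$. The next result is deterministic, and it does not require $b_1=0$.

**Theorem 4.6 (rate for hard and nearly hard instances).** *Let $x^0=\xi\in B$ with $\xi_1\ne0$, and put $M:=M(\xi)$. Suppose that*

$$d_1<0,\qquad\lambda^*\ge\Lambda/k,\qquad h_1\le\Lambda|\xi_1|(8k)^{-2-K/2}.\tag{4.9}$$

*Then*

$$f_k\le\frac\Lambda k\Big(2+\ln\frac4{|\xi_1|}+\ln_+\frac{4M}{|\xi_1|}+K\ln(8k)\Big).$$

*Proof.* For $0\le j\le k$ and $i\in I_-$ put

$$P_j:=\prod_{l<j}\alpha_l,\qquad Q_{j,i}:=\prod_{l<j}(\alpha_l-\tau_lh_i).$$

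We first bound $P_k$ from above. Lemma 4.4 gives $\ln\alpha_l\ge-K\ell_l/2$ for every $l<k$, so $P_j\ge(8k)^{-K/2}$. By (4.3) and (4.9), $\tau_lh_1\le\alpha_lh_1/\lambda^*\le\alpha_l/(2k)$. Bernoulli's inequality therefore gives

$$P_j/2\le Q_{j,1}\le P_j.$$

Unrolling (4.4), we find

$$\frac{x_1^k}{Q_{k,1}}=\xi_1+h_1x_1^*\sum_{l<k}\frac{\tau_l}{Q_{l+1,1}}.$$

Each term of the sum satisfies

$$\frac{\tau_l}{Q_{l+1,1}}\le\frac{2\tau_l}{\alpha_lP_l}\le\frac2{\lambda^*P_l}\le\frac{2k(8k)^{K/2}}\Lambda.$$

By (4.9), the quantity added to $\xi_1$ has modulus at most $|\xi_1|/2$. Hence $1\ge|x_1^k|\ge P_k|\xi_1|/4$, that is,

$$P_k\le4/|\xi_1|.\tag{4.10}$$

Next we bound $D(x^j)$. By (4.4), $x_i^jx_i^*\ge Q_{j,i}\xi_ix_i^*$ for $i\in I_-$. The set $I_-$ is an initial segment of the indices, and on it $Q_{j,i}$ is positive and nonincreasing in $i$. Summation by parts gives $\sum_{i\in I_-}Q_{j,i}\xi_ix_i^*\ge-MQ_{j,1}\ge-MP_j$. Thus

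$$D(x^j)\le\min\{2,1+MP_j\}=\varphi'(\ln P_j),\qquad\text{where }\ \varphi(t):=\int_0^t\min\{2,1+Me^u\}\,du.$$

The function $\varphi$ is increasing and convex. For every $j<k$ we now have

$$\frac\varepsilon\Lambda-K\ell_j\le\varphi'(\ln P_j)\ln\alpha_j\le\varphi(\ln P_{j+1})-\varphi(\ln P_j).$$

If $\nu_j>0$, the first inequality follows from Theorem 3.2(a) and Lemma 4.4(b). If $\nu_j\le0$, it follows from Lemma 4.4(a), because $\varphi'\le2$ and $\ln\alpha_j\le0$. The second inequality is convexity.

By (4.10), we may apply (4.5) with $\sum_jZ_j=\varphi(\ln P_k)\le\varphi(T)$, where $T:=\ln(4/|\xi_1|)>0$. The result follows from

$$\varphi(T)\le T+\int_{-\infty}^T\min\{1,Me^u\}\,du\le T+1+\ln_+(Me^T).\qquad\square$$

### 4.5 The Rate of the Double-Start Method

**Theorem 4.7 (uniform global rate).** *Consider any instance of (TRS), and let $\delta\in(0,1)$. Let $\{\bar x^k\}$ and $\{\tilde x^k\}$ be generated by an $(L,\kappa)$-regular method from $\bar x^0=0$ and from a point $\tilde x^0=\xi$ uniformly distributed on $B$. With probability at least $1-\delta$, for all $k\ge1$,*

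$$\min\{q(\bar x^k),q(\tilde x^k)\}-q^*\le\frac{L+\lambda^*}k\Big(\frac12\ln n+3\ln\frac1\delta+\frac{52}{\kappa^2}\ln(8k)\Big).\tag{4.11}$$

*Proof.* By Lemma 2.2, with probability at least $1-\delta$,

$$|\xi_1|\ge\frac\delta{4\sqrt n}\qquad\text{and}\qquad M(\xi)\le\sqrt{\frac2{\delta n}}.$$

This event does not depend on $k$, $L$ or $\kappa$. Assume that it occurs, and fix $k$.

If (4.9) holds, then Theorem 4.6 bounds $kf(\tilde x^k)/\Lambda$ by

$$\tfrac12\ln n+\tfrac52\ln\tfrac1\delta+2+\ln(256\sqrt2)+K\ln(8k).$$

If (4.9) fails, then one of the three parts of Theorem 4.5 bounds $kf(\bar x^k)/\Lambda$ by

$$\tfrac12\ln n+\ln\tfrac1\delta+1+\ln12+\big(\tfrac32K+2\big)\ln(8k).$$

Now $2+\ln(256\sqrt2)\le4\ln8$, $1+\ln12\le2\ln8$ and $\frac32K+4\le52/\kappa^2$. Hence (4.11) holds in both cases. □

Letting $k\to\infty$ and then $\delta\to0$ recovers the almost sure guarantee of [3] for regular methods, including the case $b=0$.

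## 5 Projected Gradient with a Constant Step-Size

In this section the method is PG with $t_k\equiv1/(2L)$, where $L>0$ and $L\ge d_n$. This covers every constant step-size at most $1/(2\|A\|_2)$. As in the proof of Theorem 4.2,

$$x^{j+1}=\frac{(LI-A)x^j+b}{\rho_j},\qquad\rho_j:=\max\{L,\|(LI-A)x^j+b\|\}=L+\lambda_j.$$

We fix $k\ge1$ and define

$$\Lambda_0:=L+\max\{0,-d_1\},\qquad\pi_j:=\prod_{l<j}\frac{\rho_l}{\Lambda_0},\qquad W_j:=\sum_{l=j}^{k-1}\pi_l.$$

Note that $\Lambda_0$ does not depend on $b$, and that $0\preceq LI-A\preceq\Lambda_0I$.

**Lemma 5.1.** *Suppose that $1/k<a\le f_k/(4\Lambda_0)$. Then $a\le1$, and for $0\le j<k$,*

$$aW_j\le\pi_j,\qquad W_j\le e^{-aj}W_0,\qquad\pi_j\ge\Big|x_1^0+\frac{b_1}{\Lambda_0}(W_0-W_j)\Big|.$$

*Proof.* We use the standard three-point argument for PG (see [2, Chapter 10]), keeping track of the multiplier. Let $\psi(y):=q(y)+(y-x^j)^T(LI-A)(y-x^j)$. The quadratic $\psi-\lambda_js$ has Hessian $2\rho_jI$ and minimizer $x^{j+1}$, and $\lambda_js(x^{j+1})=0$. Hence $\psi(x^*)\ge\psi(x^{j+1})+\rho_j\|x^{j+1}-x^*\|^2$, which implies

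$$\rho_j\|x^{j+1}-x^*\|^2+f_{j+1}\le\Lambda_0\|x^j-x^*\|^2.$$

After multiplication by $\pi_j/\Lambda_0$, these inequalities telescope. Summing from $j$ to $k-1$ and using the monotonicity of $\{f_l\}$ gives $f_kW_j/\Lambda_0\le4\pi_j$. This is the first inequality, and its case $j=k-1$ shows that $a\le1$. The second inequality follows from $W_{j+1}=W_j-\pi_j\le(1-a)W_j$.

If $d_1\ge0$, then all $\pi_j\ge1$, contradicting $W_0\le1/a<k$. Thus $\Lambda_0=L-d_1$, and

$$\pi_{j+1}x_1^{j+1}=\pi_jx_1^j+\pi_jb_1/\Lambda_0.$$

Summing this identity and using $|x_1^j|\le1$ gives the third inequality. □

### 5.1 Two Starts

**Theorem 5.2 (removing the term $\ln k$).** *Let $\{\bar x^k\}$ and $\{\tilde x^k\}$ be generated by PG with step-size $1/(2L)$, where $L>0$ and $L\ge d_n$, from $0$ and from a point $\xi$ uniformly distributed on $B$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k\ge1$,*

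$$\min\{q(\bar x^k),q(\tilde x^k)\}-q^*\le\frac{4\Lambda_0}k\Big(4+\ln\frac{\sqrt n}\delta\Big).$$

*Proof.* Let $c:=|\xi_1|/2$. By Lemma 2.2, $c\ge\delta/(4\sqrt n)$ with probability at least $1-\delta$. Write the left-hand side as $4\Lambda_0a$. We may assume that $a>1/k$, so that Lemma 5.1 applies to both runs.

We claim that one of the two runs satisfies

$$\pi_j\ge ca(W_0-W_j)\qquad\text{for all }j<k.\tag{5.1}$$

If $|b_1|\ge ca\Lambda_0$, the run from the origin does. Otherwise, since $aW_0\le1$, the run from $\xi$ satisfies $\pi_j\ge2c-caW_0\ge c\ge ca(W_0-W_j)$.

Consider that run, and let $p:=\lceil1/a\rceil\le k$ and $j:=k-p$. Summing (5.1) over the last $p$ indices gives $W_j\ge c(W_0-W_j)$. Hence $e^{-aj}\ge W_j/W_0\ge c/(1+c)$. Since $ap\le2$,

$$ak\le2+\ln(1+1/c)\le2+\ln(5\sqrt n/\delta)\le4+\ln(\sqrt n/\delta).\qquad\square$$

### 5.2 One Start

When the number of iterations is known beforehand, a single random point close to the origin can replace both starts.

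**Theorem 5.3 (single start).** *Fix $k\ge1$ and $\delta\in(0,1)$, and put $\eta:=\delta/(40k\sqrt n)$ and $\mu:=\eta^2/k$. Run PG with step-size $1/(2L)$, where $L>0$ and $L\ge d_n$, from $x^0=\mu\xi$ with $\xi$ uniformly distributed on $B$. With probability at least $1-\delta$,*

$$q(x^k)-q^*\le\frac{16\Lambda_0}k\ln\frac{40k\sqrt n}\delta.$$

*Proof.* We compare the run with the deterministic run from the origin, whose quantities carry a bar. For all vectors $y,\bar y$ and scalars $\rho,\bar\rho$,

$$\|\rho y-\bar\rho\bar y\|^2=\rho\bar\rho\|y-\bar y\|^2+(\rho-\bar\rho)(\rho\|y\|^2-\bar\rho\|\bar y\|^2).$$

Apply this to $(\rho_j,x^{j+1})$ and $(\bar\rho_j,\bar x^{j+1})$. If $\rho_j\neq\bar\rho_j$, the larger one belongs to a unit vector, so the last term is at least $(\rho_j-\bar\rho_j)^2$. The left-hand side is at most $\Lambda_0^2\|x^j-\bar x^j\|^2$. Multiplying by $\pi_j\bar\pi_j/\Lambda_0^2$ and telescoping, we get

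$$\pi_j\bar\pi_j(\rho_j-\bar\rho_j)^2\le\Lambda_0^2\mu^2.$$

The ratios $\omega_j:=\pi_j/\bar\pi_j$ therefore satisfy

$$|\omega_{j+1}-\omega_j|=\frac{\pi_j|\rho_j-\bar\rho_j|}{\Lambda_0\bar\pi_{j+1}}\le\frac{\mu\sqrt{\omega_j}}{\bar\pi_{j+1}},\qquad\big|\sqrt{\omega_{j+1}}-\sqrt{\omega_j}\big|\le\frac\mu{\bar\pi_{j+1}}.\tag{5.2}$$

Let $t\ge1$ be the first index $j<k$ with $\bar\pi_j<\eta$, and let $t=k$ if there is none. For $j<t$, (5.2) gives $|\sqrt{\omega_j}-1|\le k\mu/\eta=\eta$, and so $|\pi_j-\bar\pi_j|\le3\eta\pi_j$.

The numbers $\bar S:=\sum_{j<t}\bar\pi_j\ge1$ and $c:=-b_1\bar S/(\Lambda_0\mu)$ are deterministic. By Lemma 2.2, with probability at least $1-\delta$,

$$|\xi_1-c|\ge\delta/(2\sqrt n)=20\eta k.$$

Assume this, and let $a:=f_k/(4\Lambda_0)$. We may suppose that $a>1/k$. Lemma 5.1 then gives $W_j\le k\pi_j$, and in particular $W_0\le k$. We claim that $\pi_{k-1}\ge10\eta^3$.

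If $t=k$, then $\pi_{k-1}\ge(1-\eta)^2\eta\ge10\eta^3$. If $t<k$, then (5.2) gives $\pi_t\le\omega_{t-1}\bar\pi_t+\mu\sqrt{\omega_{t-1}}\le2\eta$. Consequently,

$$|W_0-W_{k-1}-\bar S|\le3\eta W_0+W_t\le5\eta k.$$

Thus $W_0-W_{k-1}=(1+\zeta)\bar S$ with $|\zeta|\le5\eta k\le\frac18$. The third inequality of Lemma 5.1 now yields

$$\pi_{k-1}\ge\mu\big|(1+\zeta)(\xi_1-c)-\zeta\xi_1\big|\ge10\mu\eta k=10\eta^3,$$

which proves the claim.

On the other hand, $\pi_{k-1}=W_{k-1}\le ke^{1-ak}$ by Lemma 5.1. Since $k\le1/\eta$, we conclude that $ak\le4\ln(1/\eta)$. □

## 6 A Lower Bound for All Conic Methods

The instances below have $b=0$ and two distinct eigenvalues, as is customary in worst-case studies of the power method (cf. [8]). On these instances no choice of conic coefficients does better than the power method, even if the choice uses full knowledge of $A$.

**Theorem 6.1 (lower bound).** *Let $a>0$, $\sigma\ge0$ and $\delta,\zeta\in(0,1)$, and let $n,N,k$ be positive integers such that*

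$$G:=\frac12\ln\frac{\zeta n}{4\ln(2N/\delta)}>0\qquad\text{and}\qquad\sigma G<ak.$$

*Fix any joint distribution of $N$ starting points in $B$. Then there is an instance with $b=0$, $A\preceq0$ and $\|A\|_2=\lambda^*=a$ for which the following holds with probability at least $1-\delta$. Every sequence in $B$ that begins at one of these points and satisfies (4.1) with $\theta_j\ge\sigma\tau_j$ obeys*

$$\min_{j\le k}q(x^j)-q^*\ge(1-\zeta)(\sigma+\lambda^*)\frac G{k+G}.$$

*Proof.* Let $\beta:=(\sigma+a)G/(k+G)$. By assumption $0<\beta<a$. For a unit vector $u$, consider $A:=-(a-\beta)I-\beta uu^T$. Then $q^*=-a$ and $\lambda^*=a$. Let $x_\perp$ denote the component of $x$ orthogonal to $u$.

If $u$ is uniformly distributed on the sphere, then $\mathbb P(|u^Tx|>t\|x\|)\le2e^{-nt^2/2}$ for every fixed $x$ and $0\le t<1$ [1, Lemma 2.2]. Take

$$t^2=\frac{2\ln(2N/\delta)}n=\frac12\zeta e^{-2G}\le\frac12.$$

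By a union bound and Fubini's theorem, there is a fixed $u$ such that, with probability at least $1-\delta$, all starting points satisfy $|u^Tx^0|\le t\|x^0\|$. They then satisfy $(u^Tx^0)^2\le\zeta e^{-2G}\|x^0_\perp\|^2$.

Step $j$ multiplies $u^Tx$ by $\theta_j+\tau_ja$, and it multiplies $x_\perp$ by $\theta_j+\tau_j(a-\beta)$. As $\theta_j\ge\sigma\tau_j$, the ratio of these factors is at most

$$\frac{\sigma+a}{\sigma+a-\beta}=1+\frac Gk.$$

Hence $(u^Tx^j)^2\le\zeta\|x^j_\perp\|^2\le\zeta$ for all $j\le k$. It follows that

$$q(x^j)-q^*=a-(a-\beta)\|x^j\|^2-\beta(u^Tx^j)^2\ge(1-\zeta)\beta.\qquad\square$$

Every FOCM satisfies the hypothesis with $\sigma=0$, and PG with step-size $1/(2L)$ satisfies it with $\sigma=L$. In the next statement, the *worst-case error* of a scheme is the smallest error that it guarantees after $k$ iterations, with probability at least $1-\delta$, on every instance of the given class.

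**Corollary 6.2.** *Fix $\delta\in(0,\frac12)$ and $a,L>0$, and let $n\to\infty$. Consider FOCMs run from polynomially many starting points that are chosen independently of $A$.*

*(a) If $k\ge\ln n$, the best worst-case error of such schemes over instances with $\|A\|_2\le a$ is $\Theta(a\ln n/k)$. Double-start PG with step-size $1/(2a)$ attains this order.*

*Suppose now that $k/\ln n\to\infty$ and $\ln k=o(\ln n)$.*

*(b) Over instances with $d_n\le L$ and $\lambda^*\le a$, double-start PG with step-size $1/(2L)$ has worst-case error $(1+o(1))(L+a)\ln n/(2k)$.*

*(c) Over instances with $A\preceq0$ and $\lambda^*\le a$, the best worst-case error of such schemes is $(1+o(1))\,a\ln n/(2k)$. Double-start CG with exact line search attains it.*

*Proof.* For the lower bounds, apply Theorem 6.1 with $\zeta=1/\ln n$, so that $G=(\frac12-o(1))\ln n$. Take $\sigma=0$ in (a) and (c), and $\sigma=L$ in (b). The bad event has probability at least $1-\delta>\delta$, so no smaller error can be guaranteed.

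The upper bound in (a) is Theorem 5.2, where $\Lambda_0\le2a$. The upper bound in (b) follows from Theorems 4.2(a) and 4.7. In (c), CG is $(L',1)$-regular for every $L'>0$ by Theorem 4.3, and we let $L'\to0$ in (4.11). □

**Remark 6.3.** The constant $52$ in (4.11) has not been optimized. We leave open whether the term $\ln(8k)$ is needed for CG or for PG with backtracking.

## References

[1] Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, pages 1–58. Cambridge University Press, 1997.

[2] Amir Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] Amir Beck and Yakov Vaisbourd. Globally solving the trust region subproblem using simple first-order methods. *SIAM J. Optim.*, 28(3):1951–1967, 2018. Statements are cited from the preprint of October 2017.

[4] Yair Carmon and John C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Rev.*, 62(2):395–436, 2020.

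[5] Elad Hazan and Tomer Koren. A linear-time algorithm for trust region problems. *Math. Program.*, 158:363–381, 2016.

[6] Nam Ho-Nguyen and Fatma Kılınç-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.*, 27(3):1485–1512, 2017.

[7] Rujun Jiang and Xudong Li. Hölderian error bounds and Kurdyka-Łojasiewicz inequality for the trust region subproblem. *Math. Oper. Res.*, 47(4):3025–3050, 2022.

[8] Jacek Kuczyński and Henryk Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13(4):1094–1122, 1992.

[9] Uria Mor, Boris Shustin, and Haim Avron. Solving trust region subproblems using Riemannian optimization. arXiv:2010.07547, 2020.

[10] Mengmeng Song, Yong Xia, and Jinyang Zheng. On globally solving nonconvex trust region subproblem via projected gradient method. arXiv:2207.05597, 2022.

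[11] Danny C. Sorensen. Newton's method with a model trust region modification. *SIAM J. Numer. Anal.*, 19(2):409–426, 1982.
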